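# Exact rates for the Bayesian approach to the inverse Robin problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a Robin coefficient on a hidden boundary segment of a planar domain from $N$ noisy values of a harmonic function. Rasmussen, Seizilles, Girolami and Kazlauskaite proved that, away from the ends of the segment, the posterior mean converges at rate $(\log N)^{-\sigma}$ for a Matérn prior and $(N^{-1/2}\log N)^{\sigma}$ for a squared exponential prior, with unspecified $\sigma\in(0,1)$. We determine the optimal rates. For the same squared exponential prior the rate is $N^{-1/2}\exp((c+o(1))\sqrt{\log N})$, uniformly on the whole segment. For coefficients analytic in a given complex neighbourhood of the segment, we find the exact algebraic exponent and a Gaussian prior that attains it. Both this exponent and $c$ are given by a contact problem for two membranes. For the Matérn prior of regularity $\alpha$ the interior rate is $(\log N)^{-(\alpha-1/2)}$. Each rate is matched by a minimax lower bound.

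## 1. Introduction

Convergence theorems for Bayesian methods in nonlinear inverse problems usually combine a contraction rate for the data with a stability estimate [17, 18, 11]. If the stability exponent is unknown, such a theorem gives neither the true accuracy of the method nor a comparison with other methods. We settle both questions for the inverse Robin problem for the Laplace equation, also called corrosion detection. Here a coefficient on a hidden part of the boundary is sought from one pair of Cauchy data on an accessible part.

The statistical theory of this problem is due to Rasmussen, Seizilles, Girolami and Kazlauskaite [21, Theorem 3.1]. For a rescaled Matérn prior and a truth in $H^\alpha$, $\alpha>3/2$, they obtain the rate $(\log N)^{-\sigma}$ in $L^\infty$. For a rescaled squared exponential prior and a truth in its reproducing kernel Hilbert space, they obtain $(N^{-1/2}\log N)^\sigma$ in $L^2$. Both results hold on interior subintervals, for some $\sigma\in(0,1)$. They ask for an extension to larger classes of analytic functions. We know of no later improvement of these rates.

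Their proofs use the logarithmic stability estimate of Alessandrini, Del Piero and Rondi [1] and the Hölder estimate of Hu and Yamamoto [14] for analytic coefficients. Optimal logarithmic estimates in Hardy–Sobolev spaces of the disc, with applications to Robin coefficients, are given in [4, 7]. Sharp exponents are known for several linear problems of analytic continuation [2, 5, 12], and rates between powers of $N$ and of $\log N$ occur in supersmooth deconvolution [15]. For analytic Lamé parameters, [6] studies how the best Hölder exponent approaches one as the class shrinks. In the Robin problem the unknown enters nonlinearly, and the prior bound and the data concern different holomorphic functions on different domains.

Our main result is Theorem 3.1. It shows that the squared exponential prior of [21] achieves the exponent $1/2$, in the supremum norm and up to the endpoints, and it identifies the leading correction with its constant. It also covers every coefficient analytic on the closed segment, with the optimal exponent for each simply connected domain of analyticity. Finally, it gives the optimal power of the logarithm in the Sobolev case. This last part uses classical arguments in the spirit of [4, 7]; the new method concerns the analytic cases.

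The method is as follows. The differences of two coefficients and of the corresponding complex potentials have normalized logarithms that converge to subharmonic functions. These limits obey a strong maximum principle relative to the solution of a two-membrane problem, which gives the stability estimate. The equality case of the same principle, applied to perturbations supplied by the Borsuk–Ulam theorem, shows that the estimate is sharp. We borrow reflection by an ordinary differential equation from Lewy [16]. The Borsuk–Ulam theorem is a standard tool for widths of analytic classes [8], and coupled equilibrium problems are familiar from Hermite–Padé approximation [19]. The statistical step follows [9, 17, 18, 21].

Section 2 describes the model and states the stability results. Section 3 introduces the priors and the main theorem, and Section 4 gives examples. The proofs are in Appendices A–D.

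We identify $\mathbb R^2$ with $\mathbb C$ and write $z=x+iy$. For a disc $B$ centred on $\mathbb R$, $B^+$ is its open upper half. The norm $\|\cdot\|_\infty$ is taken over $[0,1]$. Subharmonic functions are not identically $-\infty$. Positive constants $c,C$ may change from line to line.

## 2. The inverse Robin problem

### 2.1. Scalar Laplace equation

**Assumption 1.** $\mathcal O$ is a bounded Lipschitz domain. Its boundary is a piecewise $C^{1,1}$ Jordan curve made of four consecutive nondegenerate arcs $\Gamma_\beta,\Gamma_0^1,\Gamma,\Gamma_0^2$. We have $\Gamma_\beta=I:=(0,1)$, and $\mathcal O$ lies locally above $I$. The current $h\in L^2(\Gamma)$ is nonnegative and not zero.

This covers the setting of [21], including the rectangle used in its experiments. Fix $m_\beta\ge0$. For $\theta\in\Theta:=C[0,1]$ put $\beta(\theta)=m_\beta+e^\theta$, and let $u_\theta\in H^1(\mathcal O)$ solve
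$$\Delta u=0\ \text{in }\mathcal O,\quad \partial_\nu u=h\ \text{on }\Gamma,\quad u=0\ \text{on }\Gamma_0:=\Gamma_0^1\cup\Gamma_0^2,\quad \partial_\nu u+\beta(\theta)u=0\ \text{on }I.$$
The forward map is $\mathcal G(\theta)=u_\theta|_\Gamma$. With $\lambda$ the normalized arc length on $\Gamma$, set
$$d_{\mathcal G}(\theta_1,\theta_2)=\|\mathcal G(\theta_1)-\mathcal G(\theta_2)\|_{L^2(\lambda)}.$$

**Lemma 2.1.**

(i) The function $\mathcal G(\theta_1)-\mathcal G(\theta_2)$ is continuous on $\overline\Gamma$ and bounded independently of $\theta_1,\theta_2$. If $\|\theta_1\|_\infty,\|\theta_2\|_\infty\le M$, its modulus is at most $C_M\|\theta_1-\theta_2\|_\infty$.

(ii) If $J\subset I$ is compact and $\|\theta\|_\infty\le M$, then $u_\theta\ge c(J,M)>0$ on $J$.

### 2.2. Regularization sets

We use three real Hilbert spaces $\mathcal H_j$.

1. $\mathcal H_1=H^\alpha(I)$, where $\alpha>3/2$.
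2. $\mathcal H_2$ has the orthonormal basis
$$e_0=(2\pi)^{-1/2},\quad e_{2k-1}=\pi^{-1/2}e^{-rk^2/2}\sin kx,\quad e_{2k}=\pi^{-1/2}e^{-rk^2/2}\cos kx\quad(k\ge1),$$
where $r>0$. This is the space $\mathcal A_r(\Gamma_\beta)$ of [21]. In this case we put $\Omega=\mathbb C/2\pi\mathbb Z$.
3. Let $\Omega\supset[0,1]$ be a bounded simply connected domain, symmetric about $\mathbb R$. Let $\chi$ map it conformally onto the unit disc, with $\chi(1/2)=0$ and $\chi'(1/2)>0$. Then $\mathcal H_3$ has the orthonormal basis $e_k=\chi^k$, $k\ge0$.

The Hardy space $\mathcal H_3$ contains all bounded holomorphic functions on $\Omega$ that are real on $I$. Thus every real analytic function on $[0,1]$ belongs to $\mathcal H_3$ for some $\Omega$.

Let $\mathcal R_1(M)$ be the closed ball of radius $M$ in $\mathcal H_1$. For $j=2,3$ let
$$\mathcal R_j(M)=\Big\{\sum_{k\ge0}c_ke_k:\ c_k\in\mathbb R,\ |c_k|\le M(1+k)\Big\}.$$
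This set contains the $\mathcal H_j$-ball of radius $M$. Its elements are holomorphic and locally uniformly bounded on $\Omega$.

### 2.3. A contact problem

For $j=2,3$, consider pairs of functions $P$ on $\Omega$ and $Q\in H^1(\mathcal O)$ such that
$$Q=0\ \text{on }\Gamma,\qquad P\le Q\ \text{on }I.\tag{2.1}$$
For $j=2$ we require $P=|y|+P_0$, with $P_0\in H^1_{\rm loc}(\Omega)$ and $\nabla P_0\in L^2(\Omega)$, and minimize
$$\frac12\int_\Omega|\nabla P_0|^2-2\int_{-\pi}^{\pi}P_0(x)\,dx+\int_{\mathcal O}|\nabla Q|^2.\tag{2.2}$$
For $j=3$ we require $P\in1+H^1_0(\Omega)$ and minimize
$$\frac12\int_\Omega|\nabla P|^2+\int_{\mathcal O}|\nabla Q|^2.\tag{2.3}$$

**Lemma 2.2.** Each problem has a unique minimizer $(P,Q)$. The function $P$ is subharmonic and $\inf P>0$. If $j=3$, then $P<1$ in $\Omega$.

Throughout, $J\subset[0,1]$ is a closed interval of positive length. When $j=1$ we also require $J\subset I$. For $j=2,3$ define
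$$\kappa_j=\kappa_j(J):=\max_JP.$$
Then $0<\kappa_2<\infty$ and $0<\kappa_3<1$. These numbers depend only on the geometry, and not on $h$, $m_\beta$ or $r$.

### 2.4. Conditional stability

For $0<\varepsilon<1$ put $n_2(\varepsilon)=\sqrt{2|\log\varepsilon|/r}$ and $n_3(\varepsilon)=|\log\varepsilon|$.

**Lemma 2.3 (Stability).** Let $M,\eta>0$. For all sufficiently small $\varepsilon$, and all $\theta_1,\theta_2\in\mathcal R_j(M)$ with $d_{\mathcal G}(\theta_1,\theta_2)\le\varepsilon$,
$$\|\theta_1-\theta_2\|_{L^\infty(J)}\le\begin{cases}C|\log\varepsilon|^{1/2-\alpha},&j=1,\\ \varepsilon\, e^{(\kappa_j+\eta)n_j(\varepsilon)},&j=2,3.\end{cases}$$

**Lemma 2.4 (Instability).** Let $\theta_*\in\mathcal H_j$ and $\tau,\eta>0$. For all sufficiently small $\varepsilon$ there are $\theta_1,\theta_2$ with $\|\theta_i-\theta_*\|_{\mathcal H_j}\le\tau$ and $d_{\mathcal G}(\theta_1,\theta_2)\le\varepsilon$ such that
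$$\begin{aligned}\|\theta_1-\theta_2\|_{L^\infty(J)}&\ge c|\log\varepsilon|^{1/2-\alpha}&&(j=1),\\ \|\theta_1-\theta_2\|_{L^1(J)}&\ge\varepsilon\, e^{(\kappa_j-\eta)n_j(\varepsilon)}&&(j=2,3).\end{aligned}$$

## 3. The Bayesian approach

As in [21], the data are $D_N=(Y_i,X_i)_{i=1}^N$, where
$$Y_i=\mathcal G(\theta)(X_i)+\varepsilon_i,\qquad X_i\sim\lambda,\quad\varepsilon_i\sim N(0,1),$$
and all $X_i,\varepsilon_i$ are independent. Their joint law is $P_\theta^N$. We fix a Borel version of $\mathcal G(0)$; Lemma 2.1 then provides a jointly measurable version of $\mathcal G(\theta)(x)$. A prior $\Pi$ on $\Theta$ gives the posterior
$$d\Pi(\theta|D_N)\propto e^{\ell_N(\theta)}d\Pi(\theta),\qquad \ell_N(\theta)=-\tfrac12\sum_{i=1}^N|Y_i-\mathcal G(\theta)(X_i)|^2.$$

### 3.1. Choice of prior

Let $g_k$ be independent standard normal variables, and let $(\varphi_k)_{k\in\mathbb Z}$ be the real trigonometric orthonormal basis of $L^2(-\pi,\pi)$. The prior $\Pi_j$ is the law on $\Theta$ of
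$$N^{-1/(4\alpha+2)}\sum_{k\in\mathbb Z}g_k(1+k^2)^{-\alpha/2}\varphi_k\quad(j=1),\qquad \frac1{\log N}\sum_{k\ge0}g_ke_k\quad(j=2,3).$$
Thus $\Pi_1$ and $\Pi_2$ are exactly the priors of [21]. Before rescaling, $\Pi_3$ has covariance $(1-\chi(x)\chi(x'))^{-1}$. In each case the reproducing kernel Hilbert space of the unscaled series is $\mathcal H_j$, with an equivalent norm if $j=1$.

### 3.2. Convergence of the posterior mean

We write $\mathbb E_j[\,\cdot\,|D_N]$ for the posterior expectation under $\Pi_j$.

**Theorem 3.1.** Let Assumption 1 hold, and let $M_0,\tau,\eta>0$ and $\theta_*\in\mathcal H_j$. Define $\rho_N^\pm$ as follows.

(i) For $j=1$ and $J\subset(0,1)$, with a sufficiently large constant $C$ independent of $N$,
$$\rho_N^\pm=C^{\pm1}(\log N)^{-(\alpha-1/2)}.$$

(ii) For $j=2$ and $J\subset[0,1]$,
$$\rho_N^\pm=N^{-1/2}\exp\Big((\kappa_2(J)\pm\eta)\sqrt{r^{-1}\log N}\Big).$$

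(iii) For $j=3$ and $J\subset[0,1]$,
$$\rho_N^\pm=N^{-(1-\kappa_3(J))/2\pm\eta}.$$

In each case, as $N\to\infty$,
$$\sup_{\|\theta_0\|_{\mathcal H_j}\le M_0}P^N_{\theta_0}\Big(\|\mathbb E_j[\theta|D_N]-\theta_0\|_{L^\infty(J)}>\rho_N^+\Big)\to0.\tag{3.1}$$
The same holds for $\mathbb E_j[\beta(\theta)|D_N]-\beta(\theta_0)$. Conversely,
$$\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{\|\theta_0-\theta_*\|_{\mathcal H_j}\le\tau}P^N_{\theta_0}\Big(\|\hat\theta-\theta_0\|_{L^\infty(J)}\ge\rho_N^-\Big)\ge\frac12,\tag{3.2}$$
where the infimum is over all estimators. For $j=2,3$, (3.2) also holds with $L^1(J)$ in place of $L^\infty(J)$.

*Proof.* In Appendix D we derive (3.1) from Lemma 2.3 and (3.2) from Lemma 2.4. ∎

**Remark 1.** Parts (ii) and (iii) determine the rate in every $L^s(J)$, $1\le s\le\infty$. In particular, Theorem 3.1(ii) of [21] holds for every $\sigma<1$, while no estimator attains $\sigma=1$ uniformly on a ball. In part (i), the exponent $\alpha-1/2$ always exceeds one. The assertion about $\beta$ supplies the rate for the exponential link that is left open in [21, Remark 1].

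## 4. Examples

*Ellipses.* Put $z=(1-\cos(s+it))/2$, and let $E_b$ be the ellipse $\{|t|<b\}$. Take $\Omega=E_b$ and $\mathcal O=E_\ell\cap\{y>0\}$, with $\Gamma$ the curved part of $\partial\mathcal O$. The functions
$$P=\frac{\ell+|t|}{\ell+b},\qquad Q=\frac{\ell-t}{\ell+b}$$
agree on $I$. The first variation of (2.3) in an admissible direction $(\xi_1,\xi_2)$ is $\frac2{\ell+b}\int_0^\pi(\xi_2-\xi_1)|_{t=0}\,ds\ge0$, so this pair is the minimizer. The minimax rate is therefore
$$N^{-\frac{b}{2(\ell+b)}+o(1)}.$$
Every exponent in $(0,1/2)$ occurs.

*Rectangles.* Let $j=2$, $J=[0,1]$ and $\mathcal O=(0,1)\times(0,H)$, with $\Gamma$ the top side. Replacing $Q$ by $\min(Q,\kappa_2)$ preserves (2.1) and does not increase the energy, so $Q\le\kappa_2$. By Lemma B.1(c), $Q$ has flux $2\pi$ through $\Gamma$. Its mean at height $y$ is therefore $2\pi(H-y)$. Hence $\kappa_2\ge2\pi H$, so the constant grows at least linearly with the thickness.

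## 5. Conclusions

The two priors of [21] are minimax optimal in the sense of Theorem 3.1, and a Hardy space prior is optimal for general analytic coefficients. In the analytic cases the rate is determined by a convex variational problem. We have not treated the Stokes model, the endpoints in the Sobolev case, or adaptation to an unknown $\Omega$.

## Appendix A. Forward regularity

By the Lax–Milgram lemma and the Dirichlet condition on $\Gamma_0$, $\|u_\theta\|_{H^1}\le C$ for all $\theta$. Likewise, for bounded $\beta\ge0$ the problem
$$\Delta v=0,\quad\partial_\nu v=0\ \text{on }\Gamma,\quad v=0\ \text{on }\Gamma_0,\quad -v_y+\beta v=f\ \text{on }I\tag{A.1}$$
has a unique solution, with $\|v\|_{H^1}\le C\|f\|_{L^2(I)}$. Testing with negative parts shows that $u_\theta\ge0$, and that $v\ge0$ if $f\ge0$. The difference $v=u_{\theta_1}-u_{\theta_2}$ solves (A.1) with
$$\beta=\beta(\theta_1),\qquad f=-a\phi,\qquad\phi:=\theta_1-\theta_2,\qquad a:=u_{\theta_2}\int_0^1e^{\theta_2+\xi\phi}\,d\xi.\tag{A.2}$$

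Let $\zeta=s+it=\Psi(z)$ map $\mathcal O$ conformally onto a rectangle $(0,\pi)\times(0,\ell)$, sending $I$ to the bottom and $\Gamma$ to the top. It is a homeomorphism of the closures and extends conformally across $I$. By the Kellogg–Warschawski theorem, $\lambda$ has a density with respect to $ds$ that is continuous and positive outside a finite set. Put
$$\Sigma=(\mathbb R/2\pi\mathbb Z)\times(0,2\ell).$$

The Dirichlet integral is conformally invariant. So a solution of (A.1), reflected oddly in the vertical sides and evenly in the top, is harmonic on $\Sigma$. Separation of variables gives
$$v=\sum_{k\ge1}a_k\sin(ks)\cosh k(t-\ell)=\operatorname{Re}F,\qquad F=\sum_{k\ge1}a_k\sin k(\zeta-i\ell),\tag{A.3}$$
with $\|\nabla v\|_{L^2}^2=\frac\pi4\sum ka_k^2\sinh2k\ell$. Consequently
$$|a_k|\le Ce^{-k\ell}\|\nabla v\|_{L^2},\qquad \sup_E|F|\le C_E\|\nabla v\|_{L^2}\quad\text{for compact }E\subset\Sigma.\tag{A.4}$$
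We have $F=v$ on $\Gamma$, and $|F|$ is invariant under $s\mapsto-s$ and $t\mapsto2\ell-t$. We identify functions on $\Sigma$ having these two symmetries with functions on $\overline{\mathcal O}\setminus[0,1]$.

*Proof of Lemma 2.1.* Part (i) follows from (A.2)–(A.4). For (ii), (A.2) gives $u_\theta\ge u_M$, where $u_M$ corresponds to $\theta\equiv M$. The function $u_M$ is positive in $\mathcal O$ and smooth up to $I$. At a zero on $I$ its normal derivative would vanish by the Robin condition, contrary to Hopf's lemma. ∎

**Lemma A.1.** Fix $M>0$ and an open neighbourhood $\Omega'$ of $[0,1]$. Each $x_0\in I$ is the centre of a disc $B_{x_0}\subset\Omega'$, with $B_{x_0}\cap\mathcal O=B_{x_0}^+$, that has the following property. Suppose $\theta_1,\theta_2\in\Theta$ extend holomorphically to $\Omega'$ with modulus at most $M$. Then the function $F$ associated with $u_{\theta_1}-u_{\theta_2}$ extends holomorphically to $B_{x_0}$, and for $z\in B_{x_0}$,
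$$|F(z)|\le C\sup_{\Omega'}|\phi|,\tag{A.5}$$
$$|\phi(z)|\le C\big(|F(z)|+|F'(z)|+|F(\bar z)|+|F'(\bar z)|\big),\tag{A.6}$$
$$|F(\bar z)|\le C\max_{[\operatorname{Re}z,\,z]}(|F|+|\phi|)\qquad(\operatorname{Im}z\ge0).\tag{A.7}$$
The disc and $C$ do not depend on $\theta_1,\theta_2$.

*Proof.* Let $B$ be a small disc centred at $x_0$. Let $\beta,f$ be bounded and holomorphic in $2B$ and real on the axis. Suppose $w\in H^1((2B)^+)$ is harmonic and $-w_y+\beta w=f$ on the diameter. By elliptic regularity, $w$ is smooth on $\overline{B^+}$ and
$$\|w\|_{C^1(\overline{B^+})}\le C\big(\|w\|_{H^1}+\sup_{2B}|f|\big),$$
where $C$ depends only on $B$ and $\sup_{2B}|\beta|$.

Write $w=\operatorname{Re}G$ with $G$ holomorphic, and put $G^*(z)=\overline{G(\bar z)}$. On the diameter the boundary condition reads
$$-i(G-G^*)'+\beta(G+G^*)=2f.\tag{A.8}$$
Thus $H=G-G^*$ satisfies $H'+i\beta H=2i(f-\beta G^*)$ there. The right side is holomorphic in the lower half of $B$ and continuous up to the diameter. Solving this linear equation extends $H$ to the lower half. Then $G^*+H$ continues $G$ holomorphically to $B$, and (A.8) holds throughout $B$. Integration along vertical segments gives
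$$|G(\bar z)|\le C\max_{[\operatorname{Re}z,\,z]}(|G|+|f|)\qquad(\operatorname{Im}z\ge0).\tag{A.9}$$

Apply this first to $w=u_{\theta_2}$, with $f=0$ and $\operatorname{Im}G(x_0)=0$. The trace of $u_{\theta_2}$ has the uniformly bounded holomorphic extension $(G+G^*)/2$. Hence $a$ in (A.2) also has a uniformly bounded extension. Since $a(x_0)\ge c$ by Lemma 2.1, we have $c/2\le|a|\le C$ on a fixed smaller disc.

Now apply the argument within that disc to $w=v$, $G=F$ and $f=-a\phi$. Then (A.8) gives (A.6), and (A.9) gives (A.7). The $C^1$ bound, (A.4) at one interior point, and (A.9) give (A.5). ∎

## Appendix B. The contact problem

We prove Lemma 2.2 together with the following properties. The Riesz measure of a subharmonic function $p$ is $\Delta p/2\pi$.

**Lemma B.1.**

(a) $P$ is even in $y$ and harmonic outside $[0,1]$. If $j=2$, then $P=|y|+O(1)$ at infinity. If $j=3$, then $P\circ\chi^{-1}$ is smooth up to the unit circle and equals $1$ there. The function $Q\ge0$ is continuous on $\Sigma$, vanishes on $\{t=\ell\}$ and is harmonic elsewhere.

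(b) $P$ and $Q$ are $C^1$ up to $I$ from above, and on $I$,
$$P\le Q,\qquad P_y=-Q_y\ge0,\qquad(Q-P)P_y=0.\tag{B.1}$$

(c) Let $\mu$ be the Riesz measure of $P$, with total mass $|\mu|$. The Riesz measure of $Q$ on $\Sigma$ is $-\pi^{-1}Q_t(s,\ell-)\,ds$ on $\{t=\ell\}$, and its restriction $\sigma$ to $\Gamma$ has mass $|\mu|>0$. If $j=2$, then $|\mu|=2$. Moreover, $P_y>0$ somewhere on $I$.

*Proof of Lemmas 2.2 and B.1.* For $j=3$, existence and uniqueness follow from coercivity and strict convexity. For $j=2$, the trace and Poincaré inequalities and (2.1) give
$$\int_{-\pi}^\pi P_0\le2\pi\int_IP_0+C\|\nabla P_0\|_{L^2}\le C\big(\|\nabla Q\|_{L^2}+\|\nabla P_0\|_{L^2}\big).$$
Hence both gradients and $\int_{-\pi}^\pi P_0$ are bounded on sublevel sets of (2.2), and a minimizer exists. Two minimizers have the same gradients, hence the same linear term, and so coincide. Uniqueness makes $P$ even.

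In both cases,
$$\frac12\int_\Omega\nabla P\cdot\nabla\xi_1+\int_{\mathcal O}\nabla Q\cdot\nabla\xi_2\ge0\tag{B.2}$$
for $H^1$ functions $\xi_1,\xi_2$ such that $\xi_1$ has compact support and $(P+\xi_1,Q+\xi_2)$ satisfies (2.1).

(a) Taking $\xi_1\le0$ and $\xi_2=0$ shows that $P$ is subharmonic. Variations supported away from $[0,1]$ give harmonicity, and the Neumann condition for $Q$ on $\Gamma_0$. The boundary behaviour follows by reflection. At infinity we use that a harmonic function with finite Dirichlet integral on a half-cylinder tends to a constant and has zero flux. Taking for $\xi_1,\xi_2$ the negative parts of $P,Q$ gives $P,Q\ge0$.

(b) Work in a small half-disc centred on $I$, and extend test functions evenly. The variations $\pm(\xi,\xi)$ show that $P+Q$ has zero Neumann data, so it is smooth up to $I$. The variations $(-\xi,\xi)$ show that $w=Q-P$ locally minimizes the Dirichlet integral subject to $w\ge0$ on $I$. By the regularity theorem for the Signorini problem ([3]; see [20, Chapter 9]), such a minimizer is $C^1$ up to the flat boundary, where $w_y\le0$ and $ww_y=0$. This gives (B.1).

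(c) The formula for the Riesz measure is the jump of $Q_t$ across $t=\ell$. By harmonicity, $\int_0^\pi Q_t\,ds=-|\sigma|\pi$ for $0<t<\ell$. Let $\xi_1=1$ near $[0,1]$, and let $\xi_2=\xi_2(t)$ equal $1$ near $t=0$ and $0$ near $t=\ell$. Both signs are allowed in (B.2), so $-\pi|\mu|+\pi|\sigma|=0$.

For $j=2$ the total flux of $P$ at infinity is $4\pi$, so $|\mu|=2$. For $j=3$, $|\mu|=0$ would force $P\equiv1$ and $Q\equiv0$, contrary to (2.1). Hence $|\mu|>0$, and $P<1$ by the maximum principle. Since $P\ge0$, $\mu$ has no atoms. Thus $\mu=\pi^{-1}P_y\,dx$ on $I$, and $P_y>0$ somewhere.

Finally, $Q>0$ on $\{t=\ell/2\}$. Choose $c\in(0,1)$ below its minimum there. Taking $\xi_1=(c-P)^+$ and $\xi_2=(c-Q)^+\mathbf 1_{\{t<\ell/2\}}$ in (B.2) gives $P\ge c$. ∎

## Appendix C. Conditional stability estimates

### C.1. Sobolev coefficients

Suppose $w\in H^1(\mathcal O)$ is harmonic and $-w_y+\beta w=f$ on $I$, with $\beta$ bounded in $H^\alpha(I)$. Locally on $I$, the trace of $w$ has one more derivative than its Neumann data. Iterating this gives, for compact intervals $J'\subset I$,
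$$\|w\|_{H^\alpha(J')}+\|w_y\|_{H^\alpha(J')}\le C\big(\|w\|_{H^1(\mathcal O)}+\|f\|_{H^\alpha(I)}\big).\tag{C.1}$$

*Proof of Lemma 2.3 for $j=1$.* By (A.4), $F$ and its $\zeta$-derivative are bounded on $|t-\ell|\le\ell/2$. On a fixed segment of $\{t=\ell\}$ where $d\lambda/ds\ge c$, the $L^2$ bound therefore gives $|F|\le C\varepsilon^{2/3}$. The two-constants theorem gives $|F|\le C\varepsilon^{c_0}$ on all of $\{t=\ell\}$, for some $c_0>0$. Hence $|a_k|\le C\varepsilon^{c_0}$.

Put $K=c_0|\log\varepsilon|/(4\ell)$. Let $A_K$ be the periodic Fourier multiplier with symbol $\psi(k/K)$, where $\psi\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. Let $g$ be either of the periodic distributions $v|_{t=0}$ and $v_t|_{t=0}$ given by (A.3). Then $\sup|A_Kg|\le CK^2\varepsilon^{c_0/2}$.

By (C.1), we can write $g=g_1+g_2$, where $g_1$ is bounded in $H^\alpha$, and $g_2$ is bounded in $H^{-1/2}$ and vanishes on a fixed neighbourhood of $\Psi(J)$. Cauchy–Schwarz gives $\sup|g_1-A_Kg_1|\le CK^{1/2-\alpha}$. Away from the origin, the kernel of $A_K$ and its derivatives decay faster than any power of $K$. The same is therefore true of $A_Kg_2$ on $\Psi(J)$.

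It follows that $|v|+|v_y|\le CK^{1/2-\alpha}$ on $J$. Since $a\phi=v_y-\beta v$ and $a\ge c$ on $J$, the claim follows. ∎

*Proof of Lemma 2.4 for $j=1$.* Put $K=\lceil2|\log\varepsilon|/\ell\rceil$. Divide $J$ into $2K$ equal intervals, and let $\psi_1,\dots,\psi_{2K}$ be rescaled copies of a fixed smooth bump of height one supported in them. For $\xi\in\mathbb R^{2K}$ and a small fixed $\tau'>0$, set
$$f=\tau'K^{1/2-\alpha}\sum_i\xi_i\psi_i.$$
Interpolation between integer orders gives $\|f\|_{H^\alpha}\le C\tau'|\xi|_2$.

Let $v$ solve (A.1) with $\beta=\beta(\theta_*)$. The conditions $a_1=\dots=a_K=0$ define a subspace of $\mathbb R^{2K}$ of dimension at least $K$. The orthogonal projection onto it has trace at least $K$, so some diagonal entry is at least $1/2$. The corresponding column $\xi$ satisfies $|\xi|_2\le1$ and $|\xi|_\infty\ge1/2$. For this $\xi$, (A.4) gives $\sup_\Gamma|v|\le Ce^{-K\ell}\le\varepsilon$.

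Take $\theta_2=\theta_*$ and define $\theta_1$ by
$$\beta(\theta_1)=\beta(\theta_*)-\frac f{u_{\theta_*}+v},$$
where the quotient is zero outside $J$. For small $\tau'$, Lemma 2.1 and (C.1) show that $\theta_1$ is well defined, that $\|\theta_1-\theta_*\|_{H^\alpha}\le\tau$, and that $|\theta_1-\theta_*|\ge c|f|$. Substitution in the boundary condition gives $u_{\theta_1}=u_{\theta_*}+v$, which finishes the proof. ∎

### C.2. Subharmonic limits

From now on $j\in\{2,3\}$, and $n$ runs through a sequence of positive numbers tending to infinity.

**Lemma C.1.** Let $p_n$ be subharmonic and locally uniformly bounded above on a domain in the plane or a cylinder. Either $p_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. If $p_n\to p$ in $L^1_{\rm loc}$, with $p$ subharmonic, then:

(a) $\limsup\max_E(p_n-g)\le\max_E(p-g)$ for compact $E$ and continuous $g$.

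(b) Let $S$ be a nondegenerate compact segment. Let $\omega$ be a finite measure on $S$ with a density that is continuous and positive outside a finite set. Then
$$\lim\frac1n\log\int_Se^{np_n}d\omega=\max_Sp>-\infty.$$

*Proof.* The alternative and (a), which is Hartogs' lemma, are in [13, Theorems 3.2.12–3.2.13]. The upper bound in (b) follows from (a).

The logarithmic potential of length on a segment $S'$ is continuous. By the Riesz decomposition and weak convergence of Riesz measures, $p$ is integrable on $S'$ and $\int_{S'}p_n\to\int_{S'}p$. Let $b$ be the lower limit in (b). Jensen's inequality shows that the mean of $p$ is at most $b$ on every subsegment avoiding the exceptional points. So $p\le b$ almost everywhere on $S$.

To obtain this at every point of $S$, take that point as the origin, with $[0,\delta]\subset S$. By scaling,
$$\frac1\delta\int_0^\delta\log|x-w|\,dx\ge\log|w|-C\qquad(w\ne0),$$
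with an absolute constant $C$. The left side tends to $\log|w|$ as $\delta\to0$. If $p(0)>-\infty$, the Riesz decomposition and Fatou's lemma give $p(0)\le\liminf\delta^{-1}\int_0^\delta p\le b$. ∎

Fix $M$ and a planar neighbourhood $\Omega'\Subset\Omega$ of $[0,1]$. Let $U$ be the union of the discs that Lemma A.1 provides for the class $\mathcal R_j(M)$. Take a sequence of pairs of distinct elements of $\mathcal R_j(M)$, with differences $\phi_n$ and associated functions $F_n$. For numbers $T_n>0$ put
$$p_n=\frac1n\log\frac{|\phi_n|}{T_n},\qquad q_n=\frac1n\log\frac{|F_n|}{T_n}.$$

**Lemma C.2.** Suppose the $p_n$ are locally uniformly bounded above and converge in $L^1_{\rm loc}(\Omega)$ to a subharmonic $p$. Then a subsequence of $q_n$ converges in $L^1_{\rm loc}$, on both $\Sigma$ and $U$, to a subharmonic $q$ that is bounded above. The function $p$ is even in $y$, and
$$p\le q\ \text{on }I,\qquad q(\bar z)\le\max_{[\operatorname{Re}z,\,z]}\max(p,q)\quad(z\in U,\ \operatorname{Im}z>0).\tag{C.2}$$

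We call $(p,q)$ a *limit pair*.

*Proof.* By (A.2), (A.4) and (A.5), $q_n\le\sup_{\Omega'}p_n+O(1/n)$ on each compact subset of $\Sigma$ or $U$. These two connected sets overlap. So if a subsequence tended to $-\infty$ on either, it would do so on both. Then (A.6) and Cauchy's estimates would give $p_n\to-\infty$ on $U$, which is false. Hence a subsequential limit $q$ exists, and $q\le\max_{\overline{\Omega'}}p$.

Evenness follows from $|\phi_n(\bar z)|=|\phi_n(z)|$. For $x\in I$ and small $\delta$, (A.6) and Cauchy's estimates give
$$\sup_{B(x,\delta)}p_n\le\max_{\overline B(x,2\delta)}q_n+O(1/n).$$
Bound the left side below by the mean over $B(x,\delta)$, and apply Lemma C.1(a) on the right. This gives $p(x)\le\max_{\overline B(x,2\delta)}q$. As $\delta\to0$, upper semicontinuity gives $p(x)\le q(x)$.

The second inequality follows in the same way from (A.7), using a $\delta$-disc about $\bar z$ and the closed $\delta$-neighbourhood of the vertical segment. ∎

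### C.3. A maximum principle

**Lemma C.3.** Let $(p,q)$ be a limit pair, and let $B\subset U$ be a disc centred at $x_0\in I$. Let $\tilde P,\tilde Q$ be superharmonic in $B^+$, be $C^1$ up to the diameter, and satisfy (B.1) there. Suppose that
$$p\le\tilde P,\qquad q\le\tilde Q$$
on $B^+$ and on the diameter. If one of these is an equality at $x_0$, then it is an equality throughout $B^+$. If in addition $\gamma:=\tilde P_y(x_0)>0$, then both are.

*Proof.* A nonnegative superharmonic function on $B^+$ either vanishes identically or is at least $cy$ near $x_0$, by Hopf's lemma. Thus, near $x_0$ and for $y\ge0$,
$$p\le\tilde P-c_py,\qquad q\le\tilde Q-c_qy.$$
Here $c_p=0$ if $p\equiv\tilde P$ in $B^+$, and $c_p>0$ otherwise. The same convention defines $c_q$.

Suppose first that $q(x_0)=\tilde Q(x_0)$. Let $A(x)$ be the tangent line of $\tilde Q|_I$ at $x_0$. Since $\tilde P\le\tilde Q$ on $I$ and $\tilde Q_y(x_0)=-\gamma$, for $|z-x_0|\le\varrho$ and $y\ge0$ we have
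$$q(z)\le A(x)-(\gamma+c_q)y+o(\varrho),\qquad p(z)\le A(x)+(\gamma-c_p)y+o(\varrho).$$
By (C.2),
$$q(\bar z)\le A(x)+(\gamma-c_p)^+y+o(\varrho).$$
The submean inequality for $q$ on the circle $|z-x_0|=\varrho$ gives
$$0\le\big((\gamma-c_p)^+-\gamma-c_q\big)\frac\varrho\pi+o(\varrho).$$
Hence $c_q=0$, and also $c_p=0$ if $\gamma>0$.

Suppose next that $p(x_0)=\tilde P(x_0)$. If $\gamma>0$, then $\tilde P(x_0)=\tilde Q(x_0)$ by (B.1). Since $p\le q$ on $I$, we are in the first case. If $\gamma=0$, evenness gives
$$p(z)\le p(x_0)+\tilde P_x(x_0)(x-x_0)-c_p|y|+o(\varrho).$$
The submean inequality for $p$ then gives $c_p=0$. ∎

Embed $\Omega$ in a Riemann sphere $\hat\Omega$, by $w=e^{iz}$ if $j=2$ and by $w=\chi(z)$ if $j=3$. We keep the notation $[0,1]$ for the image of the segment.

**Proposition C.4.** Let $(p,q)$ be a limit pair.

(i) Suppose $q\le b$ on $\overline\Gamma$, where $b\in\mathbb R$. Suppose also that $p\le|y|$ if $j=2$, and that $p\le1+b$ if $j=3$. Then $p\le P+b$ in $\Omega$.

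(ii) Suppose $q-Q$ is subharmonic on $\Sigma$ and $p-P$ has a subharmonic extension to $\hat\Omega\setminus[0,1]$. Then $q-Q$ and this extension are equal to the same constant.

*Proof.* In case (i) with $j=2$, $p-P$ is bounded above at both ends of the cylinder, so it too extends subharmonically to $\hat\Omega\setminus[0,1]$. In every case, $p-P$ and $q-Q$ are bounded above, and upper semicontinuous away from the endpoints $0,1$.

*Step 1: the endpoints.* Near $0$ put
$$L_1=\log\log\frac1{|z|},\qquad L_2=L_1+|z|^{1/2}(\arg z)^2,$$
where $\arg z$ is the branch on $\overline{\mathcal O}\setminus\{0\}$ that vanishes on $I$. We have
$$\Delta L_1=-|z|^{-2}(\log|z|)^{-2},\qquad\Delta(L_2-L_1)=O(|z|^{-3/2}).$$
So both functions are positive and strictly superharmonic for $0<|z|\le\varrho$, if $\varrho$ is small.

Let $\vartheta\in(0,2\pi)$ be the interior angle at $0$. On the adjacent $C^{1,1}$ arc of $\Gamma_0$, the outer normal differs from the angular unit vector by $O(|z|)$. Hence
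$$\partial_\nu L_2=(2\vartheta+o(1))|z|^{-1/2}>0$$
there, and $L_2$ remains superharmonic after reflection to $\Sigma$. On $I$ we have $L_1=L_2$ and $\partial_yL_1=\partial_yL_2=0$. Therefore $(P+\delta L_1,Q+\delta L_2)$ satisfies (B.1) for every $\delta>0$.

The functions $p-P-\delta L_1$ and $q-Q-\delta L_2$ tend to $-\infty$ at $0$. So their joint maximum over $0<|z|\le\varrho$ is attained, the second function being taken on $\overline{\mathcal O}$. Neither is constant on an open set. The strong maximum principle off $I$, and Lemma C.3 on $I$, force the maximum onto $|z|=\varrho$.

Let $\delta\to0$, and argue likewise at $1$. We conclude that the joint supremum $m$ of $p-P$ and $q-Q$, taken away from $0$ and $1$, is unchanged if small open discs about these two points are removed.

*Step 2: propagation.* In case (ii), $m$ is now attained, by compactness. In case (i), suppose that $m>b$. Then $m$ is again attained, and $q-Q$ does not attain it on $\overline\Gamma$. For $j=3$ we use here that $\limsup(p-P)\le b$ at $\partial\Omega$.

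By the strong maximum principle or Lemma C.3, one of the two differences equals $m$ on an open set. By connectedness, either $p-P=m$ on $\Omega\setminus[0,1]$ or $q-Q=m$ on $\mathcal O$. By upper semicontinuity, that difference also equals $m$ on $I$.

Apply Lemma C.3 to $(P+m,Q+m)$ at a point of $I$ where $P_y>0$. Both differences then equal $m$ on an open set, and hence throughout. This proves (ii). In case (i), upper semicontinuity gives $q\ge m>b$ on $\Gamma$, a contradiction. So $p\le P+b$ outside $\{0,1\}$, and therefore everywhere, since both sides are subharmonic. ∎

### C.4. Stability for analytic coefficients

*Proof of Lemma 2.3 for $j=2,3$.* Suppose the claim fails along a sequence $\varepsilon\to0$, and put $n=n_j(\varepsilon)$. Then there are pairs with
$$\|F_n\|_{L^2(\lambda)}\le\varepsilon,\qquad\max_J|\phi_n|>\varepsilon e^{(\kappa_j+\eta)n}.\tag{C.3}$$

For $j=3$ take $T_n=\varepsilon$. Then $p_n\le1+o(1)$ locally uniformly, and $\max_Jp_n>\kappa_3+\eta$. Lemmas C.1 and C.2 give a limit pair with $p\le1$ and $\max_Jp\ge\kappa_3+\eta$. Lemma C.1(b), with $2n$ in place of $n$, gives $q\le0$ on $\overline\Gamma$. By Proposition C.4(i), $p\le P$, a contradiction.

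For $j=2$ take $T_n=\max(\varepsilon,\|\phi_n\|_{L^2(-\pi,\pi)})$, and note that $\varepsilon=e^{-rn^2/2}$. Split the Fourier series at frequency $n$, and use $k^2\ge n^2+2n(k-n)$. For $|y|\le rn/2$ this gives
$$|\phi_n(z)|\le C\sqrt n\,T_ne^{n|y|}+C\sum_{k>n}ke^{-rk^2/2+k|y|}\le CnT_ne^{n|y|}.$$
With (C.3), this shows that $T_n>\varepsilon$ for large $n$. Thus $T_n$ is the $L^2$ norm, and $\max_{y=0}p_n\ge-o(1)$. We obtain a limit pair with $p\le|y|$.

Put $b=\max_Jp-\kappa_2-\eta$. By (C.3) and Lemma C.1(a), $\limsup n^{-1}\log(\varepsilon/T_n)\le b$. By Lemma C.1(b), $q\le b$ on $\overline\Gamma$. Proposition C.4(i) now gives
$$\max_Jp\le\kappa_2+b=\max_Jp-\eta,$$
a contradiction. ∎

### C.5. Instability for analytic coefficients

*Proof of Lemma 2.4 for $j=2,3$.* Let $n$ be a large integer and $K=2\lfloor n|\mu|/2\rfloor$. By Lemma B.1(c), we can choose distinct points $z_1,\dots,z_K\in\Gamma$, depending on $n$, such that $n^{-1}\sum\delta_{z_k}\to\sigma$ weakly.

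*Step 1: a space $V_n\subset\mathcal H_j$ of dimension $K+1$.* For $j=2$ we have $K=2n$, and $V_n$ is the space of real trigonometric polynomials of degree at most $n$.

For $j=3$, use the variable $w=\chi(z)$ and extend $P$ by $1$ outside the unit disc. Then $\Delta P=2\pi(\mu-\mu')$. Here $\mu'$ is a positive measure on the unit circle, of mass $|\mu|$, with a smooth density invariant under conjugation. Its potential $W(w)=\int\log|w-b|\,d\mu'(b)$ is continuous.

Split the circle into $K$ arcs of equal $\mu'$-mass and choose a point $b_k$ in each, symmetrically under conjugation. Put
$$S_n(w)=\prod_{k=1}^K\big((1-n^{-1/2})w-b_k\big),\qquad V_n=\{R/S_n:\ R\in\mathbb R[w],\ \deg R\le K\}.$$
For $|w|\le1$, the function $b\mapsto\log|(1-n^{-1/2})w-b|$ has total variation at most $2\pi\sqrt n$ on the circle. Comparing the sum with the integral gives
$$n^{-1}\log|S_n|\to W\quad\text{uniformly on }|w|\le1.\tag{C.4}$$

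*Step 2: interpolation.* By Lemma 2.1, the map
$$V_n\ni\phi\mapsto\big(\mathcal G(\theta_*+\phi/2)(z_k)-\mathcal G(\theta_*-\phi/2)(z_k)\big)_{k=1}^K\in\mathbb R^K$$
is continuous, and it is odd. By the Borsuk–Ulam theorem it has a zero on every sphere about the origin, for any norm on $V_n$.

Let $\phi_n\ne0$ be any such zeros that are bounded in $\mathcal H_j$. Let $F_n$ correspond to the pair $\theta_*\pm\phi_n/2$. We claim that
$$\sup_\Gamma|F_n|\le e^{-n(\kappa_j-o(1))}\|\phi_n\|_{L^1(J)},\tag{C.5}$$
and that, for $j=3$,
$$\|\phi_n\|_{L^1(J)}=e^{-n(1-\kappa_3+o(1))}\|\phi_n\|_{\mathcal H_3}.\tag{C.6}$$
It suffices to prove this along a subsequence of any given subsequence.

*Step 3: proof of the claim.* For $j=2$ take $T_n=\|\phi_n\|_{L^2(-\pi,\pi)}$. Then $p_n\le|y|+o(1)$ and $\max_{y=0}p_n\ge-o(1)$. A subsequence converges to some $p\le|y|$, and $p-P$ extends subharmonically to $\hat\Omega\setminus[0,1]$. This compactness does not use the interpolation conditions. Together with Lemma C.1(b), it also shows that
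$$\|\phi\|_{L^2(-\pi,\pi)}\le e^{Cn}\|\phi\|_{L^1(J)}\qquad(\phi\in V_n).\tag{C.7}$$

For $j=3$ take $T_n=\|\phi_n\|_{\mathcal H_3}$, which is the normalized $L^2$ norm on $|w|=1$. Write $\phi_n/T_n=R_n/S_n$. By (C.4), the $L^2$ norm of $R_n$ on the circle lies between $e^{-Cn}$ and $e^{Cn}$. Along a subsequence, $n^{-1}\log|R_n|$ therefore converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function
$$g\le|\mu|\log^+|w|+C.$$
Then $p=g-W$ in the disc. The function $W+P$ is harmonic outside the segment and equals $|\mu|\log|w|+O(1)$ at infinity. Hence $g-(W+P)$ extends $p-P$ subharmonically to $\hat\Omega\setminus[0,1]$.

In both cases Lemma C.2 gives a limit pair $(p,q)$. The function $F_n$ vanishes at the points $z_k$ and at their mirror images in $\Sigma$. Passing to the limit in the Riesz measures gives $\Delta q\ge\Delta Q$ on $\Sigma$. Since $Q$ is continuous, $q-Q$ is subharmonic. Proposition C.4(ii) gives $p=P+m$ and $q=Q+m$ for a constant $m$. By Lemma C.1,
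$$\|\phi_n\|_{L^1(J)}=T_ne^{n(\kappa_j+m+o(1))},\qquad\sup_\Gamma|F_n|\le T_ne^{n(m+o(1))}.$$
This proves (C.5).

For $j=3$, the normalization gives $p\le0$ in the disc, so $m\le-1$. It also gives $\max_{|w|=1}p_n\ge0$. By (C.4) and Lemma C.1(a),
$$0\le\max_{|w|=1}(g-W)=1+m.$$
Thus $m=-1$, which proves (C.6).

*Step 4: choice of size.* Take $\theta_{1},\theta_2=\theta_*\pm\phi_n/2$, and let $\varepsilon\to0$ along an arbitrary sequence.

For $j=3$ choose $n=\lceil(1+\eta)|\log\varepsilon|\rceil$ and $\|\phi_n\|_{\mathcal H_3}=\tau$. By (C.5) and (C.6), eventually $\sup_\Gamma|F_n|\le e^{-n(1-o(1))}\le\varepsilon$. Since $\kappa_3>0$, eventually also $\|\phi_n\|_{L^1(J)}\ge\varepsilon^{1-\kappa_3+\eta}$.

For $j=2$ fix $\eta'\in(0,1)$ with $\eta'\kappa_2<\eta$. Choose
$$n=\lfloor(1-\eta')n_2(\varepsilon)\rfloor,\qquad\|\phi_n\|_{L^1(J)}=\varepsilon e^{(\kappa_2-\eta)n_2(\varepsilon)}.$$
By (C.7),
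$$\|\phi_n\|_{\mathcal H_2}\le e^{rn^2/2+Cn}\|\phi_n\|_{L^1(J)}\le\varepsilon^{1-(1-\eta')^2-o(1)}\to0.$$
So (C.5) applies, and eventually $\sup_\Gamma|F_n|\le\varepsilon e^{(\eta'\kappa_2-\eta+o(1))n_2(\varepsilon)}\le\varepsilon$. ∎

## Appendix D. Posterior consistency and lower bounds

Let $\delta_N=N^{-\alpha/(2\alpha+1)}$ for $j=1$, and $\delta_N=N^{-1/2}\log N$ for $j=2,3$. Put
$$\Lambda=N\delta_N^2,\qquad\Theta_N=\mathcal R_j(M)+\{\theta:\|\theta\|_\infty\le M\delta_N\}.$$
In the next lemma and in the proof of (3.1), all estimates hold for large $N$, uniformly over $\|\theta_0\|_{\mathcal H_j}\le M_0$.

**Lemma D.1.**

(a) $\Pi_j(\|\theta-\theta_0\|_\infty\le\delta_N)\ge e^{-C\Lambda}$.

(b) For every $A>0$ there is $M\ge M_0$ such that $\Pi_j(\Theta_N^c)\le e^{-A\Lambda}$.

(c) $\Theta_N$ is covered by $e^{C_M\Lambda}$ supremum norm balls of radius $2M\delta_N$.

*Proof.* For $j=1$ this is the argument of [17] and [18, Theorem 2.2.2]. The unit ball of $H^\alpha(I)$ has supremum norm entropy $O(\rho^{-1/\alpha})$ at radius $\rho$, which gives (c). By [22, Theorem 1.2], the unscaled series then has centred small ball probability at least $\exp(-C\rho^{-2/(2\alpha-1)})$. The scaling factor is $\Lambda^{-1/2}$, so $\Pi_1(\|\theta\|_\infty\le\delta_N)\ge e^{-C\Lambda}$. The Cameron–Martin inequality gives (a). With $\Phi$ the normal distribution function, Borell's inequality gives
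$$\Pi_1(\Theta_N)\ge\Phi\big(\Phi^{-1}(e^{-C\Lambda})+cM\sqrt\Lambda\big)\ge\Phi\big((cM-\sqrt{2C})\sqrt\Lambda\big),$$
and (b) follows.

For $j=2,3$ we have $\Lambda=\log^2N$ and $\|e_k\|_\infty\le Ce^{-ck}$. Choose $K\asymp\log N$ with $\sum_{k>K}(1+k)\|e_k\|_\infty\le N^{-1}$. Write $\theta_0=\sum c_ke_k$, and consider the event
$$|g_k/\log N-c_k|\le N^{-1}\quad(k\le K),\qquad|g_k|\le1+k\quad(k>K).$$
On it, $\|\theta-\theta_0\|_\infty\le C/N$. Its probability is at least $c\prod_{k\le K}(cN^{-1}e^{-c_k^2\Lambda})\ge e^{-C\Lambda}$. This proves (a).

Part (b) follows from $\Pi_j(\mathcal R_j(M)^c)\le2\sum_ke^{-M^2(1+k)^2\Lambda/2}$. For (c), discretize the first $K+1$ coefficients with mesh $N^{-1}$ and discard the rest. The resulting net has logarithmic cardinality $O(K\log N)$. ∎

*Proof of (3.1).* By Lemma 2.1(i), the Hellinger distance between $P^1_\theta$ and $P^1_{\theta'}$ is uniformly comparable to $d_{\mathcal G}(\theta,\theta')$. The mean and variance of their log-likelihood ratio under $P^1_\theta$ are at most $Cd_{\mathcal G}(\theta,\theta')^2$.

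Let $Z=\int e^{\ell_N(\theta)-\ell_N(\theta_0)}d\Pi_j(\theta)$. Restrict the integral to the ball in Lemma D.1(a), and apply Jensen's and Chebyshev's inequalities, as in [9, Lemma 8.1]. This gives a constant $C_1$ such that
$$P^N_{\theta_0}(Z<e^{-C_1\Lambda})\le C/\Lambda.$$
Take $A=2C_1+4$, and take $M$ from Lemma D.1(b).

Given two laws at Hellinger distance $d$, there is a test of the first against the ball of radius $d/2$ about the second whose two errors are at most $e^{-cNd^2}$ [10, Appendix D]. For a large constant $C_2$ put
$$\mathcal C_N=\{\theta\in\Theta_N:\ d_{\mathcal G}(\theta,\theta_0)\le C_2\delta_N\}.$$
Let $\psi_N$ be the maximum of these tests over those balls in Lemma D.1(c) that meet $\Theta_N\setminus\mathcal C_N$. If $C_2$ is large enough, then
$$E_{\theta_0}\psi_N\le e^{-A\Lambda},\qquad\sup_{\theta\in\Theta_N\setminus\mathcal C_N}E_\theta(1-\psi_N)\le e^{-A\Lambda}.$$

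By Fernique's theorem, $\int e^{2\|\theta\|_\infty}d\Pi_j$ is bounded in $N$. Fubini's theorem and Cauchy–Schwarz give
$$\begin{aligned}&E_{\theta_0}\Big[(1-\psi_N)\mathbf 1_{\{Z\ge e^{-C_1\Lambda}\}}\int_{\mathcal C_N^c}e^{\|\theta\|_\infty}d\Pi_j(\theta|D_N)\Big]\\&\qquad\le e^{C_1\Lambda}\int_{\mathcal C_N^c}e^{\|\theta\|_\infty}E_\theta(1-\psi_N)\,d\Pi_j(\theta)\le Ce^{-2\Lambda}.\end{aligned}$$
Hence, with probability tending to one,
$$\int_{\mathcal C_N^c}e^{\|\theta\|_\infty}d\Pi_j(\theta|D_N)\le e^{-\Lambda}.\tag{D.1}$$

Each $\theta\in\mathcal C_N$ is within $M\delta_N$ of some $\theta'\in\mathcal R_j(M)$ in the supremum norm. By Lemma 2.1, $d_{\mathcal G}(\theta',\theta_0)\le C\delta_N$. Let $\omega(\varepsilon)$ denote the bound in Lemma 2.3 with $\eta/2$ in place of $\eta$. On the event (D.1),
$$\int\|\theta-\theta_0\|_{L^\infty(J)}\,d\Pi_j(\theta|D_N)\le M\delta_N+\omega(C\delta_N)+Ce^{-\Lambda}.$$
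The right side is at most $\rho_N^+$ for large $N$. For $j=2,3$, the extra factor $\log N$ in $\delta_N$ is absorbed by the slack in $\eta$. Jensen's inequality now gives (3.1).

Finally, $|\beta(\theta)-\beta(\theta_0)|$ is at most $C|\theta-\theta_0|$ on $\mathcal C_N$, and at most $Ce^{\|\theta\|_\infty}$ everywhere. The same estimate therefore proves the assertion for $\beta$. ∎

*Proof of (3.2).* Apply Lemma 2.4 with $\varepsilon=N^{-1/2}/\log N$ and with $\eta/2$ in place of $\eta$. For large $N$, the resulting parameters are at distance at least $2\rho_N^-$, in $L^\infty(J)$ if $j=1$ and in $L^1(J)$ if $j=2,3$.

The Kullback–Leibler divergence between $P^N_{\theta_1}$ and $P^N_{\theta_2}$ is $Nd_{\mathcal G}(\theta_1,\theta_2)^2/2$, which tends to zero. By Pinsker's inequality, so does their total variation distance. For any estimator, the events $\{\|\hat\theta-\theta_i\|<\rho_N^-\}$, $i=1,2$, are disjoint. Hence
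$$\sum_{i=1}^2P^N_{\theta_i}\big(\|\hat\theta-\theta_i\|\ge\rho_N^-\big)\ge1-o(1).$$
Since $\|\cdot\|_{L^1(J)}\le\|\cdot\|_{L^\infty(J)}$, this proves both forms of (3.2). ∎
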